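# De-biasing a whole coefficient function in varying coefficient models: the exact sparsity condition under summable smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda's de-biased group Lasso represents the estimator of a coefficient function in a high-dimensional varying coefficient model as a Gaussian term plus remainders. With $s$ active covariates and $L$ spline basis functions, his theorem needs $sL^2\log n=o(\sqrt n)$ and a sparse precision matrix. We construct a multiresolution estimator that removes the factor $L^2$ and needs no sparsity of the precision matrix. We assume Gaussian errors, covariates that are sub-Gaussian and well conditioned given the index variable, and a bounded sum of the Hölder seminorms, of order $\alpha>1$, of the coefficient functions. For $n^{1+\nu}\le p\le\exp(n^{(\alpha-1)/(2\alpha)})$ with $\nu>0$, a Gaussian expansion with remainder $o_p(n^{-1/2})$ in the $L_2$ norm is possible, uniformly over the model, if and only if
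$$s(\log p)^{1+1/(4\alpha)}=o(\sqrt n).$$
The same condition is necessary and sufficient for converting the data into a Gaussian white noise observation of the function. The tuning uses known bounds on sparsity and smoothness. The $L_2$ expansion relies on a convex program for which we have no polynomial-time algorithm. A version of polynomial size gives pointwise normality under the same sparsity condition.

**Keywords**: varying coefficient models; bias correction; multiresolution group Lasso; B-spline; minimax lower bound.

## 1 Introduction

The subject of this paper is the model
$$Y_i=\sum_{j=1}^p g_j(Z_i)X_{i,j}+\epsilon_i=X_i^Tg(Z_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The observations are i.i.d., $Z_i\in[0,1]$, $X_{i,1}\equiv1$, and $\epsilon_i\sim\mathrm N(0,\sigma^2)$ is independent of $(X_i,Z_i)$. The dimension $p$ may exceed $n$, but at most $s$ of the functions $g_j$ are nonzero. We want inference on an entire function $g_j$ that does not rest on correct variable selection.

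For linear models, this kind of inference is provided by the de-biased Lasso of [14], [22] and [26]. Honda [12] carried the method over to (1) with an $L$-dimensional spline basis. His Theorem 1 expands the estimator of the spline coefficients of $g_j$ as
$$\widehat b_j-\beta_{0j}=\text{(conditionally Gaussian term)}-\Delta_{1,j}+\Delta_{2,j},$$
where $\Delta_{1,j}$ comes from the initial estimator and $\Delta_{2,j}$ from spline approximation. The Euclidean norm of these remainders is what matters for inference on the whole function. As explained in [17], chi-squared inference on a large block calls for a remainder whose norm is $o_p(n^{-1/2})$. For three times differentiable functions, the bounds of [12] reach this size only if $L\gg n^{1/5}$, which forces $s\ll n^{1/10}$.

Groups of coefficients in linear models are treated in [17] and [20]. For $s$ groups of size $L$, Theorem 1 of Mitra and Zhang [17] asks for $s(L+\log p)=o(\sqrt n)$. It assumes a bounded sub-Gaussian constant, which spline designs do not have. Even if it applied, the choice $L\gg n^{1/6}$ dictated by the approximation error would leave $s\ll n^{1/3}$. Kernel methods for inference at one point, based on the observations in a shrinking window, are developed in [3], [6] and [7]. Minimax estimation of the whole vector $g$ is studied in [15], and inference in additive models in [9].

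We show that the factor $L$ can be removed altogether, and we identify the condition that remains. As in [12], suppose that the smoothness constants of the $g_j$ have a bounded sum, and let $\alpha>1$ be the order of smoothness. For the designs and the range of $p$ in the abstract, the condition is
$$s\{\log(n\vee p)\}^{1+1/(4\alpha)}=o(\sqrt n). \tag{2}$$
Theorem 1 gives sufficiency. Theorem 2 shows that no estimator can do better when the precision matrix is unknown and need not be sparse. For $\alpha=3$, the admissible sparsity thus grows from below $n^{1/10}$ to $o(\sqrt n/(\log p)^{13/12})$. The threshold for a single coefficient of a linear model is $\sqrt n/\log p$ [5], and the additional factor $(\log p)^{1/(4\alpha)}$ is unavoidable here.

The table compares the orders of the bounds for $\alpha=3$ and polynomial $p$, under the assumptions of Section 3. Two of these assumptions are somewhat stronger forms of those in [12]; see Remark 2. In the table, $s_*$ measures the sparsity of the precision matrix. The rate $\rho_n$, defined in (3), does not depend on $L$, is $O(s\sqrt L\log n/n)$, and is $o(n^{-1/2})$ exactly under (2).

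| | Honda [12] | Basic version | Full version |
|---|---|---|---|
| $\lVert\Delta_{1,j}\rVert$ | $sL^2\log n/n$ | $\sqrt L\,\rho_n$ | $\rho_n+o(n^{-1/2})$ |
| $\lVert\Delta_{2,j}\rVert$ | $L^{-5/2}\sqrt{s_*}\log n$ | $L^{-3}$ | $L^{-3}$ |
| Sparse precision matrix | needed | not needed | not needed |

Several ingredients come from earlier work. Choosing the correction by constrained variance minimization is due to [14] and [26]. Calibrating it over a set that contains the initial error appears, for scalar targets, in [10] and [25]. Blockwise and multiresolution Lasso estimators are studied in [15] and [24]. Our lower bound localizes the sparse priors of [5] and [18]. The new steps are an initial estimator whose error is controlled level by level, a bound for the entire block of corrections over the resulting error set, and a matching lower bound with known error variance.

Section 2 defines the estimator, Section 3 states the results, and Section 4 proves the main ones. The lemmas and Proposition 1 are proved in the Supplement. The paper contains no numerical study.

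The following notation is used. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $|\cdot|_1$ and $|\cdot|_\infty$ are the entrywise norms. For a scalar or vector function $f$ and an interval $I$, put
$$\|f\|_2^2=\int_0^1\|f(z)\|^2dz,\qquad \|f\|_I^2=\frac1{|I|}\int_I\|f(z)\|^2dz,\qquad \|f\|_\infty=\sup_z\|f(z)\|.$$
With $q:=\lceil\alpha\rceil-1$, the Hölder seminorm is $|f|_\alpha:=\sup_{z\ne z'}|f^{(q)}(z)-f^{(q)}(z')|/|z-z'|^{\alpha-q}$. We write $\Lambda:=\log(n\vee p)$, and $\mathbb P_n$ is the sample average. Positive constants $c,C,C_1$ depend only on quantities declared fixed. "With high probability" means with probability tending to 1. All probability statements are uniform over the class $\mathcal P_n$ of Section 3.

## 2 The de-biased multiresolution group Lasso estimator

The construction uses $\alpha>1/2$, an upper bound $s\ge1$ on the number of active covariates, an upper bound $R\ge1$ on $\sum_j|g_j|_\alpha$, and a large fixed constant $C_0$.

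• **Regression spline model** : Let $B=(B_1,\dots,B_L)^T$ be the B-spline basis of a fixed degree $d\ge q$ with equispaced knots, scaled so that $\sum_lB_l\equiv\sqrt L$. We use the following standard facts [19]. Each $B_l$ is nonnegative and vanishes outside $[(l-C)/L,(l+C)/L]$, and $B_lB_{l'}=0$ if $|l-l'|>d$. The eigenvalues of $\Omega_B:=\int BB^T$ lie in $[c,C]$. Every scalar $f$ is within $C|f|_\alpha L^{-\alpha}$ of a spline in the sup norm.

Let $W_i:=X_i\otimes B(Z_i)$, let $\boldsymbol W$ have rows $W_i^T$, and put
$$\widehat\Sigma:=n^{-1}\boldsymbol W^T\boldsymbol W,\qquad \Sigma:=\mathrm E\widehat\Sigma,\qquad\Theta:=\Sigma^{-1}.$$
Let $J_j$ be the $L\times pL$ matrix that extracts the $j$th block. We write $\Theta_j:=J_j\Theta$ and $\Theta_{j,k}:=J_j\Theta J_k^T$. For $f:[0,1]\to\mathbb R^p$, let $Qf$ be its componentwise $L_2$ projection onto the splines, with coefficient vector $\beta(f)\in\mathbb R^{pL}$. Thus $W_i^T\beta(f)=X_i^TQf(Z_i)$.

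• **Resolution levels** : Define
$$K:=\Big\lceil\Big(\frac{R^2n}{s^2\Lambda}\Big)^{1/(2\alpha+1)}\Big\rceil,\quad \delta_n:=\sqrt{\frac{sK\Lambda}n},\quad \rho_n:=\frac{s\Lambda\sqrt K}n,\quad \bar\rho_n:=\delta_n\sqrt{\frac{s(K+\Lambda)+L\log^2n}{n}}. \tag{3}$$
Let $K_m:=2^mK$, and let $\bar m$ be the first $m\ge0$ with $K_m\ge L$. Let $\mathcal I_m$ be the partition of $[0,1]$ into $K_m$ equal intervals. Let $\mathcal V_m$ be the space of piecewise polynomials of degree at most $q$ on $\mathcal I_m$, and $P_m$ the $L_2$ projection onto it. The levels of a function are $f^{[0]}:=P_0f$ and $f^{[m]}:=(P_m-P_{m-1})f$ for $m\ge1$. They are mutually orthogonal.

By Taylor's theorem and the boundedness of $P_m$ in the sup norm, there is a constant $c_\alpha$ such that, for scalar $f$,
$$\|f-P_mf\|_\infty\le c_\alpha|f|_\alpha K_m^{-\alpha}\ \ (m\ge0),\qquad \|f^{[m]}\|_\infty\le c_\alpha|f|_\alpha K_m^{-\alpha}\ \ (m\ge1). \tag{4}$$
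Hence $\bar g:=P_{\bar m}g$ belongs to the closed convex set
$$\mathcal F:=\Big\{f\in\mathcal V_{\bar m}^p:\ \sum_{k=1}^p\|f_k^{[m]}\|_\infty\le c_\alpha RK_m^{-\alpha}\ \text{ for }1\le m\le\bar m\Big\}.$$
We take $\beta_0:=\beta(\bar g)$ and $\beta_{0j}:=J_j\beta_0$, so that $\beta_{0j}=0$ when $g_j=0$. Then $Y=\boldsymbol W\beta_0+r+\epsilon$, where $r_i:=X_i^T(g-Q\bar g)(Z_i)$.

• **Initial estimator $\widehat\beta$** : Put $\lambda:=C_0\sqrt{K\Lambda/n}$.

*Step 1.* For each $I\in\mathcal I_0$, compute the local group Lasso
$$g^I\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac Kn\sum_{i:Z_i\in I}\{Y_i-X_i^Tf(Z_i)\}^2+2\lambda\sum_{k=1}^p\|f_k^{[0]}\|_I\Big\}.$$
Set $\widetilde g:=\sum_Ig^I1_I$ and $\widehat\sigma^2:=n^{-1}\sum_i\{Y_i-X_i^T\widetilde g(Z_i)\}^2$.

*Step 2.* Let $\check g$ be the $L_2$ projection of $\widetilde g$ onto $\mathcal F$.

*Step 3.* Solve the linear program
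$$\text{minimize }\ \max_{I\in\mathcal I_0}\sum_k(1-x_k)\|\widetilde g_k^{[0]}\|_I^2\quad\text{ over }x\in[0,1]^p\text{ with }\sum_kx_k\le s,$$
and let $\widehat{\mathcal S}:=\{k:x_k\ge1/2\}$. Obtain $\widehat g$ from $\check g$ by deleting $\check g_k^{[0]}$ for every $k\notin\widehat{\mathcal S}$. Put $\widehat\beta:=\beta(\widehat g)$.

Step 3 gives the local fits a common small support at level 0. This support need not contain all active covariates.

• **Construction of $\widehat\Theta$** : Let $\mathcal H$ be the set of $h\in\mathcal V_{\bar m}^p$ such that $h^{[0]}$ has at most $3s$ nonzero components and
$$\|h^{[0]}\|_\infty\le\delta_n,\qquad\|h\|_2\le\delta_n,\qquad\sum_k\|h_k^{[m]}\|_\infty\le RK_m^{-\alpha}\quad(1\le m\le\bar m).$$
Divide $[0,1]$ into equal intervals $A_1,\dots,A_L$, and put $\omega_t:=(1+|t|)^{-2}$. For an $L\times pL$ matrix $M$, consider the constraints
$$\frac1n\sum_{i:Z_i\in A_{l'}}(MW_i)_l^2\le C_0^2\,\omega_{l-l'}^2\quad\text{for all }l,l', \tag{C1}$$
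$$\big|\{(M\widehat\Sigma-J_j)J_k^T\}_{l,l'}\big|\le C_0\,\omega_{l-l'}\sqrt{L\Lambda/n}\quad\text{for all }k,l,l', \tag{C2}$$
$$\|(M\widehat\Sigma-J_j)\beta(h)\|\le C_0\,\bar\rho_n\quad\text{for all }h\in\mathcal H. \tag{C3}$$
The *basic version* of $\widehat\Theta_j$ minimizes $\operatorname{tr}(M\widehat\Sigma M^T)$ under (C1) and (C2). The *full version* minimizes it under all three constraints. If the program is infeasible, we set $\widehat\Theta_j=0$. In every case $\widehat\Theta_j$ depends on the covariates only. Put $\widehat\Omega_{j,k}:=\widehat\Theta_j\widehat\Sigma\widehat\Theta_k^T$.

• **De-biased estimator $\widehat b$** : Define $\widehat b_j:=J_j\widehat\beta+n^{-1}\widehat\Theta_j\boldsymbol W^T(Y-\boldsymbol W\widehat\beta)$. Substituting for $Y$ gives
$$\widehat b_j-\beta_{0j}=\frac1n\widehat\Theta_j\boldsymbol W^T\epsilon-\Delta_{1,j}+\Delta_{2,j}, \tag{5}$$
where $\Delta_{1,j}:=(\widehat\Theta_j\widehat\Sigma-J_j)\beta(\widehat g-\bar g)$ and $\Delta_{2,j}:=n^{-1}\widehat\Theta_j\boldsymbol W^Tr$.

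**Remark 1** Steps 1–3 and the basic version are convex programs of polynomial size, since a bound on the sup norm of a univariate polynomial is a semidefinite constraint. Constraint (C3) is convex in $M$, but it ranges over exponentially many supports. We do not claim that the full version can be computed in polynomial time.

## 3 Theoretical results

• **Basic assumptions** : The constants $\alpha>1/2$ and $\kappa$ are fixed. The quantities $p,s,R,L$ may depend on $n$.

**Assumption VC′** The density of $Z$ and the number $\sigma$ lie in $[1/\kappa,\kappa]$. For every $z$ and every unit vector $a\in\mathbb R^p$,
$$\mathrm E\{(a^TX)^2\mid Z=z\}\ge1/\kappa\qquad\text{and}\qquad\mathrm E[\exp\{(a^TX)^2/\kappa\}\mid Z=z]\le2.$$

**Assumption G′** The set $\mathcal S_0:=\{j:g_j\ne0\}$ has at most $s$ elements, and $\sum_j|g_j|_\alpha\le R$.

Let $\mathcal P_n$ be the class of distributions that satisfy (1), VC′ and G′. The conditional law of $X$ given $Z=z$ need not be continuous in $z$.

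**Assumption L′** **(1)** $L\ge(R^2n/\Lambda)^{1/(2\alpha+1)}$. **(2)** $L(L+sK\Lambda)\log^2n=o(n)$.

**Remark 2** Under Assumption VC of [12], VC′ amounts to a uniform lower bound on $\lambda_{\min}\{\mathrm E(XX^T\mid Z=z)\}$, or equivalently to a bound on $\|\mathrm E(X\mid Z=z)\|$. This is the pointwise form of Assumption S1 there, and it is stronger than S1 for a single $L$.

Assumption G′ with $\alpha=3$ and bounded $R$ follows from Assumption G of [12] with the choice of the constants $d_j$ proposed there, namely the $C^3$ norms. It does not follow from an approximation bound at a single $L$.

For $\alpha=3$, bounded $R$ and polynomial $p$, L′(1) is weaker than the lower bounds on $L$ in both applications in [12]. Given L′(1), Assumption L(3) of [12] implies L′(2). We do not impose his Assumptions S2, E or L(1). His L(2) enters only the last assertion of Proposition 3.

The definition of $K$ gives
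$$RK^{-\alpha}\le\sqrt s\,\delta_n,\qquad\text{and}\qquad s\sqrt{\Lambda/n}\,K^{\alpha+1/2}\le CR\ \text{ if }K\ge2. \tag{6}$$
Under L′(1) we also have
$$K\le L\le K_{\bar m}<2L,\qquad R^2L^{-2\alpha}\le RL^{-\alpha}\sqrt{L\Lambda/n}\le RK^{-\alpha}\sqrt{K\Lambda/n}\le\delta_n^2. \tag{7}$$
If $R$ is bounded and $x_n:=s\Lambda^{1+1/(4\alpha)}/\sqrt n$, substituting $K$ into $\rho_n$ gives
$$\sqrt n\,\rho_n\asymp x_n\Lambda^{-1/(4\alpha)}+x_n^{2\alpha/(2\alpha+1)}. \tag{8}$$
So for bounded $R$, condition (2) is equivalent to $\rho_n=o(n^{-1/2})$.

• **Results on $\widehat\beta$** : For $I\in\mathcal I_0$, put $\langle\xi,\xi'\rangle_{n,I}:=K\,\mathbb P_n\{\xi\xi'1_I(Z)\}$, with associated norm $\|\cdot\|_{n,I}$. We abbreviate $X^Tf(Z)$ to $X^Tf$. The first two lemmas are local deviation and restricted eigenvalue bounds.

**Lemma 1** *Under VC′, G′ and L′, with high probability, for all $I\in\mathcal I_0$, $k\le p$, $m\le\bar m$ and $f\in\mathcal V_m$,*
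$$|\langle\epsilon,X_kf\rangle_{n,I}|\le C\sqrt{K_m\Lambda/n}\,\|f\|_I\qquad\text{and}\qquad\|X^T(g-\bar g)\|_{n,I}\le C\delta_n.$$

**Lemma 2** *Under VC′ and L′, with high probability, for all $I\in\mathcal I_0$ and $h\in\mathcal V_{\bar m}^p$,*
$$\|X^Th\|_{n,I}^2\ge c\|h\|_I^2-C\frac{L\Lambda}n\Big(\sum_k\|h_k\|_I\Big)^2.$$

**Proposition 1** *Let VC′, G′ and L′ hold, and let $C_0$ be large enough. Then $\widehat g-\bar g\in C\mathcal H$ with high probability, and $\widehat\sigma-\sigma=o_p(L^{-1/2})$.*

• **Results on $\widehat\Theta$** : Put $D_j:=\Theta_j\widehat\Sigma-J_j$. In the next lemma the dimension $L$ of the target multiplies only the $L_2$ norm of $f$, and not the size of its support. This is why $L$ disappears from the leading term of the remainder.

**Lemma 3** *Under VC′ and L′, the following holds with high probability. For all $j$, all $m\le\bar m$, all integers $t\ge1$ with $t(K_m+\Lambda)\le6(L+sK\Lambda)$, and all $f\in\mathcal V_m^p$ with at most $t$ nonzero components,*
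$$\|D_j\beta(f)\|\le C\Big\{\sqrt{\frac Ln}\,\|f\|_2+\sqrt{\frac{t(K_m+\Lambda)}n}\,\|f\|_\infty\Big\}. \tag{9}$$

**Proposition 2** *Let VC′ and L′ hold, and let $C_0$ be large enough. With high probability, $M=\Theta_j$ satisfies (C1)–(C3) for every $j$.*

**Proposition 3** *Under the conditions of Proposition 2, both versions satisfy $\|\widehat\Omega_{j,j}\|\le C$ for every sample. With high probability, for all $j$,*
$$\lambda_{\min}(\widehat\Omega_{j,j})\ge c\qquad\text{and}\qquad\operatorname{tr}\widehat\Omega_{j,j}\le\{1+o(1)\}\operatorname{tr}\Theta_{j,j}.$$
*Suppose in addition that every row of every $\Theta_{j,j}^{-1}\Theta_j$ is supported on at most $s_*$ blocks, with $s_*L^4\Lambda=o(n)$. Then $\max_{j,k}\|\widehat\Omega_{j,k}-\Theta_{j,k}\|=o_p(1)$.*

For polynomial $p$ the additional condition is L(2) of [12]. The covariance statement of his theorem is therefore retained under that condition.

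• **Results on $\widehat b$** : The main theorem follows.

**Theorem 1** *Let VC′, G′ and L′ hold, and let $C_0$ be large enough. Then $\|g_j-B^T\beta_{0j}\|_\infty\le C|g_j|_\alpha L^{-\alpha}$. Given the covariates, the vectors $n^{-1/2}\widehat\Theta_j\boldsymbol W^T\epsilon$ in (5) are jointly normal with mean zero and covariance blocks $\sigma^2\widehat\Omega_{j,k}$. With high probability, the following bounds hold for all $j$.*

*(a) For both versions, $|\Delta_{1,j}|_\infty\le C\rho_n$ and $|\Delta_{2,j}|_\infty\le CRL^{-\alpha-1/2}$. In particular $\|\Delta_{2,j}\|\le CRL^{-\alpha}$.*

*(b) For the full version, $\|\Delta_{1,j}\|\le C\bar\rho_n$.*

*(c) If $R$ is bounded, the full version satisfies $\|\Delta_{1,j}\|\le C\rho_n+o(n^{-1/2})$. Under (2) this bound is $o(n^{-1/2})$.*

• **Necessity of the sparsity condition** : We take $g_2$ as the target. The next proposition provides two hypotheses that cannot be told apart.

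**Proposition 4** *Fix $R\ge1$, $\kappa\ge10$, $\nu\in(0,1/2)$ and $z_0\in[0,1]$. Suppose that $p\ge n^\nu$, $2\le s\le p^{1/2-\nu}$ and $s\Lambda=o(n)$. For large $n$ we have $K\le(R/\rho_n)^{2/(2\alpha+1)}$; let $H$ be any integer between these two numbers. Then there is a function $f_n$ with*
$$\|f_n\|_2\ge c\rho_n\qquad\text{and}\qquad f_n(z_0)\ge c\sqrt H\rho_n,$$
*and there are mixtures $\mathbb Q_0,\mathbb Q_1$ of $n$-sample laws from $\mathcal P_n$ whose total variation distance tends to 0. All components of $\mathbb Q_0$ have $g_2=0$, and all components of $\mathbb Q_1$ have $g_2=f_n$. In every component $\sigma=1$.*

**Theorem 2** *Fix $\alpha>1$, $R\ge1$, $\kappa\ge10$ and $\nu>0$. Suppose that $s\ge2$ and $n^{1+\nu}\le p\le\exp(n^{(\alpha-1)/(2\alpha)})$. The following statements are equivalent.*

*(i) $s(\log p)^{1+1/(4\alpha)}=o(\sqrt n)$.*

*(ii) Some estimator $\widehat f$ has, uniformly over $\mathcal P_n$, an expansion $\widehat f=g_2+G+\Delta$ with $\|\Delta\|_2=o_p(n^{-1/2})$. Here $G$ is, given the covariates, a centered Gaussian element of $L_2[0,1]$ whose covariance operator has norm at most $C/n$.*

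*(iii) There are a constant $\tau>0$ and a randomized statistic whose law is within $o(1)$ in total variation, uniformly over $\mathcal P_n$, of the law of the process*
$$dU(z)=g_2(z)\,dz+\tau n^{-1/2}d\mathbb W(z),\qquad z\in[0,1],$$
*where $\mathbb W$ is a standard Brownian motion.*

Statement (iii) transfers tests, estimators and confidence sets from the white noise model to (1), with the same asymptotic error probabilities. It is a one-sided, high-dimensional relative of the equivalence in [4]. We do not claim that our $\tau$ is the smallest possible.

• **Statistical inference under the original model** : We return to the two applications considered in [12].

**Corollary 1** *Under the conditions of Theorem 1, suppose that $R$ is bounded and (2) holds.*

*(1) If $L^{2\alpha}/n\to\infty$, the full version satisfies, for each $j$,*
$$\sup_x\Big|\mathrm P\Big\{\frac n{\widehat\sigma^2}(\widehat b_j-\beta_{0j})^T\widehat\Omega_{j,j}^{-1}(\widehat b_j-\beta_{0j})\le x\Big\}-\mathrm P(\chi_L^2\le x)\Big|\to0.$$
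*In particular, the chi-squared test of $g_j=0$ has asymptotically exact level.*

*(2) If $L^{2\alpha+1}/n\to\infty$, both versions satisfy, for each $j$ and $z$,*
$$\frac{\sqrt n\{B^T(z)\widehat b_j-g_j(z)\}}{\widehat\sigma\{B^T(z)\widehat\Omega_{j,j}B(z)\}^{1/2}}\xrightarrow{d}\mathrm N(0,1).$$

For $\alpha=3$, part (2) needs $L\gg n^{1/7}$ in place of $L\gg n^{1/5}$. The intervals may therefore have length arbitrarily close to the order $n^{-3/7}$.

Theorem 1 also gives optimal rates when (2) fails. We call $\varepsilon_n$ the minimax rate if two conditions hold. First, some estimator has error $O_p(\varepsilon_n)$ uniformly over $\mathcal P_n$. Second, for large $n$, every estimator has error at least $c\varepsilon_n$ with probability at least $c$ under some member of $\mathcal P_n$.

**Corollary 2** *Fix $\alpha>1$, $R\ge1$, $\kappa\ge10$ and $\nu\in(0,1/2)$. Suppose that $n^\nu\le p\le n^{1/\nu}$ and $2\le s\le p^{1/2-\nu}\wedge n^{1-1/(2\alpha)-\nu}$. The minimax rates for $g_2$ in the $L_2$ norm, for the number $\|g_2\|_2$, and for the value $g_2(z_0)$ are, respectively,*
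$$n^{-\frac{\alpha}{2\alpha+1}}+\frac{s\log p}n,\qquad n^{-\frac{2\alpha}{4\alpha+1}}+\frac{s\log p}n,\qquad(n^{-1/2}+\rho_n)^{\frac{2\alpha}{2\alpha+1}}.$$

**Remark 3** Theorem 1 allows $R$ to grow. If we only know that $|g_j|_3\le1$ for each $j$, we may take $R=s$. For polynomial $p$ and $L\asymp n^{2/7}$, both remainders of the full version are then $o_p(n^{-1/2})$ whenever $s\le n^\gamma$ with $\gamma<5/14$. We claim no optimality for growing $R$. Nor do our lower bounds cover subclasses with a known or very sparse precision matrix.

## 4 Proofs of theoretical results

We begin with two tools. Call $w$ an *envelope* of a random variable $\xi$ if $\mathrm E(|\xi|^t\mid Z)\le t!\,w(Z)^t$ for $t=1,2,\dots$. By VC′ and the Cauchy–Schwarz inequality, $(X^Tf)(X^T\tilde f)$ has envelope $C\|f(z)\|\|\tilde f(z)\|$, and $\epsilon X^Tf$ has envelope $C\|f(z)\|$. Bernstein's inequality [23, Lemma 2.2.11] gives, with probability at least $1-2e^{-x}$,
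$$|(\mathbb P_n-\mathrm E)\xi|\le C\Big\{\sqrt{x\,\mathrm Ew^2(Z)/n}+x\|w\|_\infty/n\Big\}. \tag{10}$$

For the second tool, let $\beta^{(l)}(f)\in\mathbb R^p$ collect the coefficients of $B_l$ in $Qf$. For fixed $j$, define the $\mathbb R^p$-valued splines $\psi_l$ by $(\Theta_jW)_l=X^T\psi_l(Z)$. For $v\in\mathbb R^L$, put $\psi_v:=\sum_lv_l\psi_l$.

**Lemma 4** *(a) For any norm $N$ on $\mathbb R^p$, $N(\beta^{(l)}(f))\le CL^{-1/2}\sup_zN(f(z))$. Moreover $\|Qf\|_\infty\le C\|f\|_\infty$, and $\|f-Qf\|_\infty\le C|f|_\alpha L^{-\alpha}$ for scalar $f$.*

*(b) Under VC′, the eigenvalues of $\Sigma$ lie in $[c,C]$, and $|(\Theta_{j,j})_{l,l'}|\le C\omega_{l-l'}$. For $z\in A_{l'}\cup\operatorname{supp}B_{l'}$ we have $\|\psi_l(z)\|\le C\sqrt L\,\omega_{l-l'}$. Finally, $\sum_l\|\psi_l(z)\|\le C\sqrt L$ for all $z$, and $\mathrm E\|\psi_v(Z)\|^2\le C\|v\|^2$.*

**Proof of Proposition 2)** No constant in this proof depends on $C_0$.

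*Constraints (C1) and (C2).* By Lemma 4(b), the variable $(\Theta_jW)_l^21_{A_{l'}}(Z)$ has envelope $CL\omega_{l-l'}^21_{A_{l'}}$, so its mean is at most $C\omega_{l-l'}^2$. By (10) with $x=C\Lambda$, its sample mean deviates by at most $C\omega_{l-l'}^2\sqrt{L\Lambda/n}$. Here we used $L\Lambda=o(n)$.

The $(l,l')$ entry of $D_jJ_k^T$ is $(\mathbb P_n-\mathrm E)\{X^T\psi_l(Z)X_kB_{l'}(Z)\}$. The variable in braces has envelope $CL\omega_{l-l'}1_{\operatorname{supp}B_{l'}}$. So (10) bounds the entry by $C\omega_{l-l'}\sqrt{L\Lambda/n}$. A union bound over $j,k,l,l'$ gives (C1) and (C2).

*Constraint (C3).* Work on the event of Lemma 3, and let $h\in\mathcal H$. Inequality (9) with $m=0$ and $t=3s$ gives $\|D_j\beta(h^{[0]})\|\le C\bar\rho_n$.

Now fix $m\ge1$, and put $f:=h^{[m]}$ and $a_m:=K_m+\Lambda$. We use a dyadic form of the sorting argument familiar from [2]. Let $t_*$ be the smallest number in $\{1,2,4,\dots\}$ with $t_*a_m\ge L$. Then $t_*a_m\le2L+\Lambda$, so (9) applies to every $t\le t_*$.

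Sort the components of $f$ by decreasing sup norm. Split them into consecutive groups $T_1,T_2,\dots$ of sizes $t_i:=2^{i-1}\wedge t_*$, where the last group may be smaller. Let $f_{T_i}$ keep only the components in $T_i$, and put $u_i:=\sum_{k\in T_i}\|f_k\|_\infty$. For $i\ge2$, every component in $T_i$ has sup norm at most $u_{i-1}/t_{i-1}$. Hence $\sqrt{t_i}\|f_{T_i}\|_\infty\le2u_{i-1}$, and therefore
$$\sum_{i\ge1}\sqrt{t_i}\,\|f_{T_i}\|_\infty\le3\sum_k\|f_k\|_\infty\le3RK_m^{-\alpha}.$$

Apply (9) to each $f_{T_i}$. If $t_i=t_*$, the first term of (9) is at most the second. There are at most $C\log n$ other groups, and their $L_2$ norms sum to at most $C\sqrt{\log n}\,\|f\|_2$. Thus
$$\|D_j\beta(h^{[m]})\|\le C\sqrt{L\log n/n}\;\|h^{[m]}\|_2+C\sqrt{a_m/n}\;RK_m^{-\alpha}.$$
By orthogonality and $\bar m\le C\log n$, we have $\sum_m\|h^{[m]}\|_2\le C\sqrt{\log n}\,\delta_n$. By $\alpha>1/2$ and (6),
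$$\sum_{m\ge1}\sqrt{a_m}\,RK_m^{-\alpha}\le\sqrt{K+\Lambda}\,RK^{-\alpha}\sum_{m\ge1}2^{m(1/2-\alpha)}\le C\sqrt{s(K+\Lambda)}\,\delta_n.$$
Summing over $m$ gives $\|D_j\beta(h)\|\le C\bar\rho_n$. ∎

**Proof of Proposition 3)** For $y\in\mathbb R^n$, put $y_{(l)}:=(n^{-1}\sum_{Z_i\in A_l}y_i^2)^{1/2}$. By (C1) and the Cauchy–Schwarz inequality,
$$|(n^{-1}\widehat\Theta_j\boldsymbol W^Ty)_l|\le C_0\sum_{l'}\omega_{l-l'}\,y_{(l')}. \tag{11}$$
This also holds when $\widehat\Theta_j=0$. Since $\omega$ is summable, Young's convolution inequality gives $\|n^{-1}\widehat\Theta_j\boldsymbol W^Ty\|\le C\|y\|/\sqrt n$. Hence $\|\widehat\Omega_{j,j}\|\le C$.

For unit vectors $v,v'$, Lemma 4(b) shows that $(v^T\Theta_jW)(v'^T\Theta_kW)$ has an envelope with $\mathrm Ew^2\le CL$ and $\|w\|_\infty\le CL$. The same is true of $(v^TJ_jW)^2$. Apply (10) with $x=C(L+\Lambda)$ on $1/4$-nets of the unit sphere, which have at most $9^L$ points. With high probability,
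$$\max_{j,k}\|\Theta_j\widehat\Sigma\Theta_k^T-\Theta_{j,k}\|\le C\sqrt{L(L+\Lambda)/n}=o(1),\qquad\max_j\|J_j\widehat\Sigma J_j^T\|\le C. \tag{12}$$

Work on this event and on that of Proposition 2. The trace bound follows from the optimality of $\widehat\Theta_j$, from (12), and from $\lambda_{\min}(\Theta_{j,j})\ge c$. By (C2) and the summability of $\omega$, $\|\widehat\Theta_j\widehat\Sigma J_j^T-I_L\|\le C\sqrt{L\Lambda/n}\le1/2$. So for unit $v$,
$$1/2\le v^T\widehat\Theta_j\widehat\Sigma J_j^Tv\le(v^T\widehat\Omega_{j,j}v)^{1/2}(v^TJ_j\widehat\Sigma J_j^Tv)^{1/2}.$$
This gives the lower bound on the eigenvalues.

Under the additional condition, each row of $\Theta_{j,j}^{-1}\Theta_j$ has bounded norm and at most $s_*L$ nonzero entries. Since $|\Theta_{j,j}|_1\le CL$ by Lemma 4(b), we get $|\Theta_j|_1\le CL\sqrt{s_*L}$. Put $E_j:=\widehat\Theta_j-\Theta_j$. Both matrices satisfy (C2), so $|E_j\widehat\Sigma|_\infty\le2C_0\sqrt{L\Lambda/n}$. By optimality,
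$$\operatorname{tr}(E_j\widehat\Sigma E_j^T)\le-2\operatorname{tr}(E_j\widehat\Sigma\Theta_j^T)\le2|E_j\widehat\Sigma|_\infty|\Theta_j|_1\le C\sqrt{s_*L^4\Lambda/n}\to0.$$
Thus $\max_j\|E_j\widehat\Sigma^{1/2}\|\to0$, and (12) gives the last assertion. ∎

**Proof of Theorem 1)** Write $g_j-Q\bar g_j=(g_j-Qg_j)+Q(g_j-\bar g_j)$. The approximation bound then follows from Lemma 4(a) and (4). Conditional normality holds because $\widehat\Theta_j$ is a function of the covariates. For the remaining claims, work on the events of Propositions 1 and 2, and put $h:=\widehat g-\bar g\in C\mathcal H$.

(a) By the definition of $\mathcal H$ and (6),
$$\sup_z|h(z)|_1\le C\sqrt s\,\delta_n+C\sum_{m\ge1}RK_m^{-\alpha}\le C\sqrt s\,\delta_n.$$
Lemma 4(a) gives $|\beta^{(l)}(h)|_1\le C\sqrt{s/L}\,\delta_n$ for every $l$. By (C2), $|\Delta_{1,j}|_\infty\le C\sqrt{s\Lambda/n}\,\delta_n=C\rho_n$.

Next, $\|g-Q\bar g\|_\infty\le CRL^{-\alpha}$, so $r_i^21_{A_l}(Z_i)$ has envelope $CR^2L^{-2\alpha}1_{A_l}$. By (10) with $x=C\Lambda$, we have $\max_lr_{(l)}\le CRL^{-\alpha-1/2}$ with high probability. Inequality (11) with $y=r$ gives the bound on $\Delta_{2,j}$.

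(b) This is (C3) applied to $h/C$.

(c) We have $\bar\rho_n\le\rho_n+sK\sqrt\Lambda/n+\delta_n\sqrt{L/n}\log n$. The last term is $o(n^{-1/2})$ by L′(2). If $K\le\Lambda$, the middle term is at most $\rho_n$. If $K>\Lambda$, then $K\ge2$, and (6) bounds the middle term by
$$CRK^{1/2-\alpha}n^{-1/2}\le CR\Lambda^{1/2-\alpha}n^{-1/2}=o(n^{-1/2}).$$
The final claim follows from (8). ∎

**Proof of Proposition 4)** If $K=1$, then $\rho_nK^{\alpha+1/2}=s\Lambda/n\to0$. If $K\ge2$, then (6) gives $\rho_nK^{\alpha+1/2}\le C\sqrt{K\Lambda/n}$, which tends to 0 because $K\le C(n/\Lambda)^{1/(2\alpha+1)}$. So the range of $H$ is nonempty. In this range,
$$sH\Lambda/n\le\rho_nH^{\alpha+1/2}\le R. \tag{13}$$

*Construction.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For a small constant $\eta>0$, put
$$a(z):=\eta\sqrt{\frac{sH\Lambda}n}\,\phi(H(z-z_0)),\qquad b(z):=\eta\sqrt{\frac{sK\Lambda}n}\,\phi(K(z-z_0)),\qquad f_n:=2ab.$$
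By (13), $a\le1/2$ and $b\le1/2$ for small $\eta$. The function $f_n$ equals $2\eta^2\sqrt H\rho_n$ on a subinterval of $[0,1]$ that contains $z_0$ and has length at least $1/H$. This gives both lower bounds on $f_n$.

Let $Z$ be uniform on $[0,1]$. Let $V=(X_3,\dots,X_p)^T$, $\zeta$ and $\epsilon$ be standard normal, with $Z,V,\zeta,\epsilon$ independent. For a set $S$ of $s-1$ coordinates of $V$, put $u:=1_S/\sqrt{s-1}$. For $\iota\in\{0,1\}$, define
$$X_2:=(-1)^\iota a(Z)\,u^TV+\sqrt{1-a^2(Z)}\,\zeta,\qquad Y:=\iota f_n(Z)X_2+b(Z)\,u^TV+\epsilon.$$
Let $\mathbb Q_\iota$ be the law of the sample when $S$ is drawn once, uniformly at random.

*Membership in $\mathcal P_n$.* The eigenvalues of $\mathrm E(XX^T\mid Z)$ lie in $[1/2,3/2]$. Given $Z$, a unit linear form in $X$ is $\mathrm N(\mu,v)$ with $\mu^2\le1$ and $v\le3/2$. For $\kappa\ge10$, the exponential moment in VC′ is therefore at most $0.7^{-1/2}e^{1/7}<2$.

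At most $s$ coefficient functions are nonzero. If $K=1$, then $b$ is constant on $[0,1]$. If $K\ge2$, then by (6),
$$\sum_{k\ge3}|g_k|_\alpha\le C\eta\,s\sqrt{\Lambda/n}\,K^{\alpha+1/2}\le C\eta R.$$
Since $K\le H$, (13) gives $|f_n|_\alpha\le C\eta^2\rho_nH^{\alpha+1/2}\le C\eta^2R$. Thus G′ holds for small $\eta$.

*Distance.* Put $\varsigma^2:=1+b^2(1-a^2)$ and $Y':=(Y-abX_2)/\varsigma$. This invertible change of variables depends on neither $\iota$ nor $S$. In both cases,
$$\varsigma Y'=b\{u^TV-(-1)^\iota aX_2\}+\epsilon.$$
Given $Z$, the vector $(X_2,Y',V)$ is therefore centered normal with covariance $I_p+\Gamma_u$, where
$$\Gamma_u=\begin{pmatrix}0&wu^T\\uw^T&0\end{pmatrix},\qquad w=\big((-1)^\iota a,\ b(1-a^2)/\varsigma\big)^T,\qquad\|w\|^2\le a^2+b^2\le\frac12.$$

Let $\mathbb Q_*$ be the sample law under which this covariance is $I_p$. It is the same for both values of $\iota$. Let $\mathcal L_u$ be the likelihood ratio of one observation with respect to that reference law. A Gaussian integral gives
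$$\mathrm E_*(\mathcal L_u\mathcal L_{u'}\mid Z)=\det(I_p-\Gamma_u\Gamma_{u'})^{-1/2}=(1-\|w\|^2u^Tu')^{-1}\le1+2\|w\|^2u^Tu'.$$
Here $\int_0^1\|w\|^2\le8\eta^2s\Lambda/n$ and $u^Tu'=|S\cap S'|/(s-1)$. Hence, for independent $S$ and $S'$,
$$1+\chi^2(\mathbb Q_\iota,\mathbb Q_*)\le\mathrm E\exp(32\eta^2\Lambda|S\cap S'|).$$

Take $32\eta^2\le\nu^2$. Since $\Lambda\le\nu^{-1}\log p$, this gives $\exp(32\eta^2\Lambda)\le p^\nu$. A hypergeometric moment generating function is at most the corresponding binomial one [11, Theorem 4]. So the right side is at most $\exp\{s^2p^\nu/(p-2)\}$, which tends to 1. Both mixtures thus approach $\mathbb Q_*$ in total variation. ∎

**Proof of Theorem 2)** For bounded $R$, (6) gives
$$n\rho_n\le sK\Lambda\le s\Lambda+C\sqrt{n\Lambda}. \tag{14}$$

*(i) implies (ii).* Take $L=\lceil n^{1/(2\alpha)}\log n\rceil$. By (i) and (14), $sK\Lambda\le C\sqrt{n\Lambda}$. Assumption L′ then follows from $\alpha>1$ and $\Lambda\le n^{(\alpha-1)/(2\alpha)}$. Use the full version, and put $\widehat f:=B^T\widehat b_2$ and $G:=n^{-1}B^T\widehat\Theta_2\boldsymbol W^T\epsilon$. Since $L^{-\alpha}=o(n^{-1/2})$, Theorem 1 and Proposition 3 give (ii).

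*(i) implies (iii).* Keep this $L$, and work in the orthonormal spline basis $\Omega_B^{-1/2}B$. Put $\Xi:=\Omega_B^{1/2}\widehat\Omega_{2,2}\Omega_B^{1/2}$, so that $\|\Xi\|\le C_1$. Let $\tau^2:=1+\kappa^2C_1$. Given the data, draw
$$\xi\sim\mathrm N\big(\Omega_B^{1/2}\widehat b_2,\ n^{-1}\{\tau^2I_L-(\widehat\sigma\wedge\kappa)^2\Xi\}\big).$$
For comparison, also draw
$$\xi'\sim\mathrm N\big(\Omega_B^{1/2}(\beta_{02}+n^{-1}\widehat\Theta_2\boldsymbol W^T\epsilon),\ n^{-1}\{\tau^2I_L-\sigma^2\Xi\}\big).$$
Both covariance matrices have eigenvalues in $[1/n,\tau^2/n]$. By Pinsker's inequality, the conditional total variation distance is at most
$$C\big(\sqrt n\|\Delta_{1,2}-\Delta_{2,2}\|+\sqrt L\,|\widehat\sigma-\sigma|\big)=o_p(1).$$
So the unconditional laws of $\xi$ and $\xi'$ are at distance $o(1)$. The unconditional law of $\xi'$ is exactly $\mathrm N(\Omega_B^{1/2}\beta_{02},\tau^2I_L/n)$.

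Complete the spline basis to an orthonormal basis of $L_2[0,1]$, and append independent $\mathrm N(0,\tau^2/n)$ coordinates to both vectors. Then $\xi'$ becomes the white noise model with drift $B^T\beta_{02}$. Its distance from the model with drift $g_2$ is at most $C\sqrt nL^{-\alpha}\to0$.

*Each of (ii) and (iii) implies (i).* Suppose that (i) fails. Replace $s$ by $s\wedge\lceil2\sqrt n/\Lambda\rceil$. This shrinks $\mathcal P_n$, and (i) still fails. For large $n$ we now have $2\le s\le\sqrt n$ and $s\Lambda\le3\sqrt n$, so Proposition 4 applies with a suitable $\nu$. Take $H=K$. By (8), $\sqrt n\|f_n\|_2\ge c$ along a subsequence.

Under (iii), the white noise models with drifts $0$ and $f_n$ would be at distance $o(1)$. Their distance is $2\Phi(\sqrt n\|f_n\|_2/(2\tau))-1$, where $\Phi$ is the standard normal distribution function. This does not tend to 0, a contradiction.

Under (ii), put $T:=\sqrt n\int\widehat ff_n/\|f_n\|_2$. Under each component of $\mathbb Q_\iota$,
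$$T=\iota\sqrt n\|f_n\|_2+N+o_p(1),$$
where $N$ is symmetric about 0 with variance at most $C$. Hence $\mathrm E_{\mathbb Q_0}\arctan T\to0$. Since $\mathrm P(|N|\le\sqrt{2C})\ge1/2$, we also have
$$\mathrm E\arctan(N+c)=\mathrm E\{\arctan(N+c)-\arctan N\}\ge\frac{c/2}{1+(\sqrt{2C}+c)^2}.$$
So $\mathrm E_{\mathbb Q_1}\arctan T$ stays away from 0 along the subsequence. This contradicts Proposition 4. ∎

**Proof of Corollary 1)** (1) By Theorem 1 and Proposition 3, the square root of the statistic equals $(\sigma/\widehat\sigma)\{\chi_L+o_p(1)\}$ with high probability, where $\chi_L$ has the chi distribution. By Proposition 1 and $\chi_L=O_p(\sqrt L)$, this is $\chi_L+o_p(1)$. The claim follows because the density of $\chi_L$ is bounded uniformly in $L$.

(2) We have $|B(z)|_1=\sqrt L$ and $\|B(z)\|^2\ge L/(d+1)$. So the conditional standard deviation of the Gaussian term is at least $c\sqrt{L/n}$ with high probability. By Theorem 1(a), all other terms are at most $C(\sqrt L\rho_n+L^{-\alpha})=o(\sqrt{L/n})$. ∎

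**Proof of Corollary 2)** *Upper bounds.* Take $L=\lceil n^{1/(2\alpha)}\rceil$, which satisfies L′ by (14). The full version gives $\widehat f=g_2+G+\Delta$, with $G$ as in Theorem 2(ii) and $\|\Delta\|_2=O_p(e_n)$, where
$$e_n:=n^{-1/2}+\rho_n\le s\Lambda/n+C\sqrt{\Lambda/n}.$$
As in [9], we smooth this estimator once more. Let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree at most $q$ on $H$ equal intervals. Then
$$\|\Pi\widehat f-g_2\|_2=O_p(\sqrt{H/n}+H^{-\alpha}+e_n),\qquad|\Pi\widehat f(z_0)-g_2(z_0)|=O_p(\sqrt He_n+H^{-\alpha}).$$
The choices $H\asymp n^{1/(2\alpha+1)}$ and $H\asymp e_n^{-2/(2\alpha+1)}$ give the first and third rates.

For $\theta:=\|g_2\|_2$, compute $\widehat f^{(1)}$ and $\widehat f^{(2)}$ from the two halves of the sample, and put $T:=\int\Pi\widehat f^{(1)}\,\Pi\widehat f^{(2)}$. Let $F_i:=\Pi(g_2+\Delta^{(i)})$ and $u_n:=e_n+H^{-\alpha}+H^{1/4}n^{-1/2}$. Then $\|F_i-g_2\|_2=O_p(u_n)$. By the independence of the halves,
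$$\int F_i\,\Pi G^{(3-i)}=O_p(\|F_i\|_2/\sqrt n),\qquad\int\Pi G^{(1)}\,\Pi G^{(2)}=O_p(\sqrt H/n).$$
So $T-\theta^2=O_p(\theta u_n+u_n^2)$. Treating $\theta\ge u_n$ and $\theta<u_n$ separately gives $\sqrt{T\vee0}-\theta=O_p(u_n)$. The choice $H\asymp n^{2/(4\alpha+1)}$ gives the second rate.

*Lower bounds.* Proposition 4 with $H=K$ gives the term $s\log p/n$ in the first two rates. With the largest admissible $H$ it gives the term $\rho_n^{2\alpha/(2\alpha+1)}$ in the third.

The other terms are classical. Let $Z$ be uniform, let $X_2,\dots,X_p$ be independent random signs that are independent of $Z$, let $\sigma=1$, and set $g_k=0$ for $k\ne2$. Then $X_2Y=g_2(Z)+\mathrm N(0,1)$. Let $g_2$ be a sum of $H$ disjoint smooth bumps of width $1/H$ and heights $\pm\eta H^{-\alpha}$, with $\eta$ small. For $H=\lceil n^{1/(2\alpha+1)}\rceil$, changing one sign gives a Kullback–Leibler divergence of at most $C\eta^2$. Assouad's lemma and the two-point method, the latter with a bump centered at $z_0$, give the bound $n^{-\alpha/(2\alpha+1)}$ [21, Chapter 2].

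For the norm we use Ingster's argument [13], with random signs and $H=\lceil n^{2/(4\alpha+1)}\rceil$. With high probability each bump contains at most $2n/H$ observations. Given such covariates, the chi-squared divergence of the mixture from the law with $g_2=0$ is at most
$$\cosh^H(2\eta^2nH^{-2\alpha-1})-1\le e^{2\eta^4}-1,$$
while $\|g_2\|_2\asymp H^{-\alpha}$. This gives the term $n^{-2\alpha/(4\alpha+1)}$. ∎

# Supplement

## S.1 Technical proofs

For an interval $I'$, let $\varphi_{I',0},\dots,\varphi_{I',q}$ be the Legendre polynomials that are orthonormal for $\|\cdot\|_{I'}$, extended by zero outside $I'$. They are bounded by $\sqrt{2q+1}$. We prove Lemma 4 first because Lemma 3 uses it.

**Proof of Lemma 4)** We use the exponential decay of inverses of band matrices [8], in block form. Let $A$ be symmetric with eigenvalues in $[c,C]$, and suppose that its blocks $A_{l,l'}$ vanish for $|l-l'|>d$. Then $A^{-1}=C^{-1}\sum_{t\ge0}(\mathrm{Id}-A/C)^t$. The $(l,l')$ block of the $t$th term vanishes when $td<|l-l'|$. Hence, for some $\varrho<1$,
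$$\|(A^{-1})_{l,l'}\|\le C\varrho^{|l-l'|}\le C\omega_{l-l'}. \tag{S.1}$$
The constants do not depend on the size of the blocks.

(a) We have $\beta^{(l)}(f)=\sum_{l'}(\Omega_B^{-1})_{l,l'}\int B_{l'}f$ and $\int B_{l'}\le CL^{-1/2}$. So (S.1) gives the first claim. The second follows from $\sum_lB_l=\sqrt L$. The third follows from the second, because $Q$ fixes splines.

(b) If $f$ is a vector of splines with coefficient vector $\beta$, then VC′ gives
$$\beta^T\Sigma\beta=\mathrm E(X^Tf)^2\asymp\|f\|_2^2\asymp\|\beta\|^2.$$
When its coordinates are grouped by $l$, the matrix $\Sigma$ is banded with $p\times p$ blocks. By (S.1), the corresponding blocks of $\Theta$ satisfy $\|\Theta^{(l,l')}\|\le C\omega_{l-l'}$. This bounds the entries of $\Theta_{j,j}$ and gives
$$\|\psi_l(z)\|\le C\sum_{l''}\omega_{l-l''}B_{l''}(z).$$
On $A_{l'}\cup\operatorname{supp}B_{l'}$, only indices with $|l''-l'|\le C$ contribute, which gives the local bound. Summing the display over $l$ gives the bound $C\sqrt L$. Finally, $\psi_v$ has coefficient vector $\Theta_j^Tv$, whose norm is at most $C\|v\|$. ∎

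**Proof of Lemma 1)** For $I'\in\mathcal I_m$, the variable $\epsilon X_k\varphi_{I',t}(Z)$ has mean zero and envelope $C1_{I'}$. By (10) and $K_m\Lambda=o(n)$, with high probability,
$$|\mathbb P_n\{\epsilon X_k\varphi_{I',t}(Z)\}|\le C\sqrt{\Lambda/(nK_m)}\qquad\text{for all }k,m,I',t.$$
On $I$, write $f=\sum_{I'\subset I}\sum_tc_{I',t}\varphi_{I',t}$. Then $\sum c_{I',t}^2=2^m\|f\|_I^2$, so $\sum|c_{I',t}|\le\sqrt{q+1}\,2^m\|f\|_I$. Multiplying the two bounds and the factor $K$ proves the first claim.

By (4) and (7), $\|g-\bar g\|_\infty\le C\delta_n$. Hence $\{X^T(g-\bar g)\}^21_I(Z)$ has envelope $C\delta_n^21_I$ and mean at most $C\delta_n^2/K$. Another application of (10) proves the second claim. ∎

**Proof of Lemma 2)** We pass from sparse vectors to all vectors as in [16]. For $I'\in\mathcal I_{\bar m}$, let
$$U:=X\otimes(\varphi_{I',0}(Z),\dots,\varphi_{I',q}(Z))^T,\qquad\Gamma:=K_{\bar m}(\mathbb P_n-\mathrm E)UU^T.$$
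For unit $v$, the variable $K_{\bar m}(v^TU)^2$ has mean at least $\kappa^{-2}$ and envelope $CL1_{I'}$.

Put $t:=\lfloor c_1n/(L\Lambda)\rfloor$, which tends to infinity. Apply (10) with $x=Ct\Lambda$ on $1/4$-nets of the unit spheres of all supports of size at most $2t$, and for all $I'$. If $c_1$ is small, then with high probability every principal submatrix of $\Gamma$ of size at most $2t$ has norm at most $\kappa^{-2}/4$.

Split any $v$ into groups of $t$ coordinates in order of decreasing magnitude. The Euclidean norms of the groups sum to at most $\|v\|+|v|_1/\sqrt t$. Therefore $|v^T\Gamma v|\le(\kappa^{-2}/2)(\|v\|^2+|v|_1^2/t)$. Taking $v$ to be the coefficient vector of $h$ on $I'$ gives
$$K_{\bar m}\mathbb P_n\{(X^Th)^21_{I'}(Z)\}\ge c\|h\|_{I'}^2-C\frac{L\Lambda}n\Big(\sum_k\|h_k\|_{I'}\Big)^2.$$
Now average over $I'\subset I$. By Minkowski's inequality, the average of $(\sum_k\|h_k\|_{I'})^2$ is at most $(\sum_k\|h_k\|_I)^2$. ∎

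**Proof of Proposition 1)** Work on the events of Lemmas 1 and 2, whose constants do not depend on $C_0$.

*Step 1.* Fix $I\in\mathcal I_0$, and put
$$h:=g^I-\bar g,\qquad N_1:=\sum_{k\in\mathcal S_0}\|h_k^{[0]}\|_I,\qquad N_2:=\sum_{k\notin\mathcal S_0}\|h_k^{[0]}\|_I.$$
Since $\bar g\in\mathcal F$, the optimality of $g^I$ gives
$$\|X^Th\|_{n,I}^2\le2\langle\epsilon+X^T(g-\bar g),X^Th\rangle_{n,I}+2\lambda(N_1-N_2).$$
Apply Lemma 1 to each level of $h$. For large $C_0$, the definition of $\mathcal F$, the condition $\alpha>1/2$ and (7) give
$$2|\langle\epsilon,X^Th\rangle_{n,I}|\le\lambda(N_1+N_2)+C\sum_{m\ge1}\sqrt{K_m\Lambda/n}\,RK_m^{-\alpha}\le\lambda(N_1+N_2)+C\delta_n^2.$$
The term involving $g-\bar g$ is at most $\frac12\|X^Th\|_{n,I}^2+C\delta_n^2$. Since $N_1\le\sqrt s\|h\|_I$ and $\lambda\sqrt s=C_0\delta_n$, we obtain
$$\tfrac12\|X^Th\|_{n,I}^2+\lambda N_2\le3\lambda N_1+C\delta_n^2\le C\delta_n(\|h\|_I+\delta_n). \tag{S.2}$$
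Together with (6), this gives
$$\sum_k\|h_k\|_I\le N_1+N_2+CRK^{-\alpha}\le C\sqrt s\,(\|h\|_I+\delta_n).$$
Since $sL\Lambda=o(n)$, Lemma 2 and (S.2) yield
$$c\|h\|_I^2\le o(1)(\|h\|_I+\delta_n)^2+C\delta_n(\|h\|_I+\delta_n).$$
Hence, for every $I\in\mathcal I_0$,
$$\|\widetilde g-\bar g\|_I\le C\delta_n\qquad\text{and}\qquad\|X^T(\widetilde g-\bar g)\|_{n,I}\le C\delta_n. \tag{S.3}$$
The second bound and Lemma 1 give $|\widehat\sigma-n^{-1/2}\|\epsilon\||\le C\delta_n$. Thus $\widehat\sigma-\sigma=O_p(\delta_n+n^{-1/2})$, which is $o_p(L^{-1/2})$ by L′(2).

*Step 2.* The set $\mathcal F$ is the sum of $\mathcal V_0^p$ and a closed convex set orthogonal to $\mathcal V_0^p$. So $\check g^{[0]}=\widetilde g^{[0]}$. Since $\bar g\in\mathcal F$, we also have $\|\check g-\bar g\|_2\le\|\widetilde g-\bar g\|_2\le C\delta_n$.

*Step 3.* The vector $x=1_{\mathcal S_0}$ is feasible, and by (S.3) its objective value is at most $C\delta_n^2$. Therefore $|\widehat{\mathcal S}|\le2s$, and
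$$\sum_{k\notin\widehat{\mathcal S}}\|\widetilde g_k^{[0]}\|_I^2\le2C\delta_n^2\qquad\text{for all }I\in\mathcal I_0.$$

Now put $h:=\widehat g-\bar g$. Then $h^{[0]}$ is supported on $\widehat{\mathcal S}\cup\mathcal S_0$, which has at most $3s$ elements. The preceding bounds give $\|h\|_2\le C\delta_n$ and $\max_I\|h^{[0]}\|_I\le C\delta_n$. Because $h^{[0]}$ is a polynomial of degree at most $q$ on each $I$, it follows that $\|h^{[0]}\|_\infty\le C\delta_n$. Finally, both $\widehat g$ and $\bar g$ lie in $\mathcal F$, which bounds the levels $m\ge1$. Hence $h\in C\mathcal H$. ∎

**Proof of Lemma 3)** Let $\|\cdot\|_{\exp}$ be the Orlicz norm associated with $e^x-1$. We use Theorem 4 of Adamczak [1] together with the maximal inequality of [23, Lemma 2.2.2]. For i.i.d. copies of a random vector $\xi$, they give, with probability at least $1-4e^{-x}$,
$$\|(\mathbb P_n-\mathrm E)\xi\|\le C\Big\{\sqrt{\frac{\mathrm E\|\xi\|^2}n}+\sqrt{\frac xn\sup_{\|v\|=1}\mathrm E(v^T\xi)^2}+\frac{x\log n}n\big\|\,\|\xi\|\,\big\|_{\exp}\Big\}. \tag{S.4}$$

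Fix $f$, and let $\xi:=\Theta_jW\cdot X^TQf(Z)$. Then $D_j\beta(f)=(\mathbb P_n-\mathrm E)\xi$. We have $\|\xi\|\le\sum_l|X^T\psi_l|\,|X^TQf|$. By Minkowski's inequality and Lemma 4(b), $\|\xi\|$ has envelope $C\sqrt L\|Qf(z)\|$. Also, $v^T\xi$ has envelope $C\|\psi_v(z)\|\|Qf(z)\|$. Using $\|Qf\|_2\le\|f\|_2$ and Lemma 4, we get
$$\mathrm E\|\xi\|^2\le CL\|f\|_2^2,\qquad\sup_{\|v\|=1}\mathrm E(v^T\xi)^2\le C\|f\|_\infty^2,\qquad\big\|\,\|\xi\|\,\big\|_{\exp}\le C\sqrt L\|f\|_\infty.$$
Take $x=C_1t(K_m+\Lambda)$. By L′(2) and the restriction on $t$, we have $xL\log^2n\le n$ for large $n$. So the third term of (S.4) is at most $C\sqrt{x/n}\,\|f\|_\infty$. This proves (9) for the fixed $f$, outside an event of probability $4e^{-x}$.

To make the bound uniform, fix $m$, $t$ and a set of $t\wedge p$ components. The functions in $\mathcal V_m^p$ supported on this set form a space of dimension at most $t(q+1)K_m$. The expression in braces in (9) is a norm on this space. Its unit sphere has a $1/2$-net with at most $5^{t(q+1)K_m}$ points. The supremum of $\|D_j\beta(f)\|$ over the sphere is at most twice its maximum over the net.

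For large $C_1$, the total failure probability over all $j$, $m$, $t$, supports and net points is at most
$$\sum_{m\ge0}\sum_{t\ge1}4\,p^{t+1}\,5^{t(q+1)K_m}e^{-C_1t(K_m+\Lambda)}\le\frac Cn.$$
This proves the lemma. ∎
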